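\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bt}{{\bs{\theta}}}
\newcommand{\rt}{\widetilde{\bs{\theta}}_{\beta}}
\newcommand{\Un}{\bs{U}_{\beta,n}}
\newcommand{\Hn}{H_{\beta,n}}
\newcommand{\J}{\bs{J}}
\newcommand{\K}{\bs{K}}
\newcommand{\M}{\bs{M}}
\newcommand{\Q}{\bs{Q}}
\newcommand{\Zn}{\bs{Z}_{n}}
\newcommand{\Wn}{\bs{W}_{n}}
\newcommand{\Dn}{\bs{D}_{n}}
\newcommand{\tn}{\bs{t}_{n}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}

\title{\textbf{A Short Proof of the Chi-Square Limit of the Robust Rao Test}}
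\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Ghosh, Martin and Pardo showed that the Rao-type statistic built on the
density power divergence is asymptotically chi-square under a composite null
hypothesis. This paper gives a short, self-contained proof. The error caused by
estimating the parameter is at most a vanishing fraction of the size of the test
vector and of the score at the true value, so it can be absorbed. No limit law or
preliminary rate is needed for the estimator, and no partitioned or mean value
matrix is inverted. The argument also covers contiguous alternatives with
contamination.
\end{abstract}

\section{Introduction}

The score test of Rao (1948) requires a model to be fitted only under the null
hypothesis. Aitchison and Silvey (1958) and Silvey (1959) developed its theory for
nonlinear restrictions. Versions for misspecified likelihoods and general
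estimating functions are found in White (1982), Boos (1992) and Heritier and
Ronchetti (1994). Basu et al.~(2019) based such a test on the density power
divergence of Basu et al.~(1998), evaluating the score at the restricted minimum
density power divergence estimator (RMDPDE). Their main result, Theorem 8 of that
paper, states that the statistic has a $\chi_{r}^{2}$ limit under a null
hypothesis made of $r$ smooth restrictions.

The difficulty in such a theorem is that the score is evaluated at an estimate. We
know of four ways of handling it, all of which start from consistency.

The first goes back to Aitchison and Silvey. It inverts a partitioned matrix to
find the joint limit law of the estimator and the Lagrange multiplier. Basu et
al.~(2019) take this route, and their remainder terms are controlled by the
asymptotic normality of the RMDPDE, quoted from Basu et al.~(2014). The second
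compares the restricted estimator with the unrestricted one and uses the limit
law of the latter; see Gourieroux and Monfort (1995) and Crudu and Osorio (2020).

The other two are shorter and are the closest to ours. The third is the
$C(\alpha)$ argument of Neyman (1959), in which the estimation error cancels from
a suitable projection of the score provided that the estimator is
$\sqrt{n}$-consistent; see Wooldridge (2010, Chapter 12) and Dufour et al.~(2016).
The rate is proved beforehand, by reparametrizing the null hypothesis or by a
quadratic expansion of the objective function (Chernoff, 1954; Andrews, 1999).
The latter combination is pointed out by Dufour and Tuvaandorj (2025); see also
Frazier and Renault (2018). The fourth, as in Gallant (1987, Chapter 3), needs no
rate. It introduces mean value matrices for the score and the restrictions, shows
that the resulting random systems are eventually nonsingular, and solves them for
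the multiplier.

The proof given here keeps Neyman's cancellation and removes the rate that
precedes it. We measure the error of the cancellation against the change in the
score, instead of the change in the parameter. At a restricted estimate the whole
score is determined by the $r$-vector $\Wn$ on which the test is based. The error
is therefore $o_{P}(1+\Vert\Wn\Vert)$, and the triangle inequality finishes the
proof. The tools are classical, and our contribution is this arrangement of them,
which we have not found elsewhere. It removes most of the original proof, and one
step from each of the two shortest earlier arguments.

Section 2 fixes the notation and the conditions. Section 3 proves the theorem and
the existence of a consistent restricted estimator. Section 4 treats contiguous
alternatives and contamination. Section 5 shows by an example that consistency
cannot be left out, and Section 6 concludes.

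\section{The density power divergence and its score}

Let $\{f_{\bt}:\bt\in\Theta\subset\mathbb{R}^{p}\}$ be a family of densities with
respect to a measure $\mu$, and let
$\bs{s}_{\bt}=\partial\log f_{\bt}/\partial\bt$. The hypothesis to be tested is
\begin{equation}
H_{0}:\bt\in\Theta_{0}=\{\bt\in\Theta:\bs{m}(\bt)=\bs{0}_{r}\}, \label{H0}
\end{equation}
where $\bs{m}$ is continuously differentiable and the $p\times r$ matrix
$\M(\bt)=\partial\bs{m}^{T}(\bt)/\partial\bt$ has rank $r$, $1\leq r\leq p$.
Except in Section 4, $X_{1},\ldots,X_{n}$ are i.i.d.\ with density $f_{\bt_{0}}$
for some $\bt_{0}\in\Theta_{0}$. We use the Euclidean norm for vectors and the
operator norm for matrices.

Put $\ell_{\gamma}(z)=(z^{\gamma}-1)/\gamma$ for $\gamma>0$ and
$\ell_{0}(z)=\log z$. Fix $\beta\geq0$. Up to a positive factor and an additive
constant, the empirical density power divergence is
\[
\Hn(\bt)=\frac{1}{n}\sum_{i=1}^{n}\rho_{\beta}(X_{i},\bt),\qquad
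\rho_{\beta}(x,\bt)=\frac{1}{\beta+1}\int f_{\bt}^{\beta+1}d\mu
-\ell_{\beta}(f_{\bt}(x)).
\]
Its negative gradient is the $\beta$-score
$\Un(\bt)=n^{-1}\sum_{i}\bs{u}_{\beta}(X_{i},\bt)$, where
\[
\bs{u}_{\beta}(x,\bt)=\bs{s}_{\bt}(x)f_{\bt}^{\beta}(x)-\bs{\xi}_{\beta}(\bt),
\qquad\bs{\xi}_{\beta}(\bt)=\int\bs{s}_{\bt}f_{\bt}^{\beta+1}d\mu.
\]
The test involves the matrices
\begin{align*}
\J_{\beta}(\bt)&=\int\bs{s}_{\bt}\bs{s}_{\bt}^{T}f_{\bt}^{\beta+1}d\mu,\\
\K_{\beta}(\bt)&=\int\bs{s}_{\bt}\bs{s}_{\bt}^{T}f_{\bt}^{2\beta+1}d\mu
-\bs{\xi}_{\beta}(\bt)\bs{\xi}_{\beta}^{T}(\bt),\\
\Q_{\beta}(\bt)&=\J_{\beta}^{-1}(\bt)\M(\bt)
\left[\M^{T}(\bt)\J_{\beta}^{-1}(\bt)\M(\bt)\right]^{-1}.
\end{align*}
The symbols $\J$, $\K$, $\M$, $\Q$ without an argument denote values at $\bt_{0}$.

We work under the conditions of Basu et al.~(2011), which Basu et al.~(2019)
adopt. At the model they read as follows.

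\begin{itemize}
\item[(D1)] The support of $f_{\bt}$ does not depend on $\bt$.

\item[(D2)] For almost every $x$, $\bt\mapsto f_{\bt}(x)$ is of class $C^{3}$ on
an open ball $\Omega\subset\Theta$ centered at $\bt_{0}$.

\item[(D3)] Three derivatives of $\int f_{\bt}^{\beta+1}d\mu$ and of
$\int\ell_{\beta}(f_{\bt})f_{\bt_{0}}d\mu$ may be taken under the integral sign.

\item[(D4)] The smallest eigenvalue $c$ of $\J$ is positive.

\item[(D5)] The third partial derivatives of $\rho_{\beta}(x,\cdot)$ are bounded
in absolute value on $\Omega$ by a function $\zeta(x)$ with
$E[\zeta(X_{1})]<\infty$.
\end{itemize}

\noindent We also state a requirement that the original proof uses tacitly when
it standardizes by an estimated covariance matrix.

\begin{itemize}
\item[(D6)] $\J_{\beta}(\cdot)$ and $\K_{\beta}(\cdot)$ are finite and continuous
at $\bt_{0}$, and $\Q^{T}\K\Q$ is nonsingular.
\end{itemize}

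The following two standard facts are the only probabilistic input.

\begin{lemma}
\label{L}Under (D1)--(D6):

\begin{enumerate}
\item[a)] $\Zn=\sqrt{n}\,\Un(\bt_{0})\toL\mathcal{N}(\bs{0}_{p},\K)$.

\item[b)] There are $a_{n}=o_{P}(1)$ and $b_{n}=O_{P}(1)$ such that
$\Vert\nabla^{2}\Hn(\bt)-\J\Vert\leq a_{n}+b_{n}\Vert\bt-\bt_{0}\Vert$ for all
$\bt\in\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
By definition $\bs{u}_{\beta}(X_{1},\bt_{0})$ has mean zero and covariance $\K$,
so a) is the central limit theorem. For every $\gamma\geq0$,
\[
\nabla^{2}\ell_{\gamma}(f_{\bt})=f_{\bt}^{\gamma}
\left(\gamma\,\bs{s}_{\bt}\bs{s}_{\bt}^{T}+\nabla^{2}\log f_{\bt}\right).
\]
Using this with $\gamma=\beta+1$ and $\gamma=\beta$ for the two terms of
$\rho_{\beta}$, and subtracting, we get
$E[\nabla^{2}\rho_{\beta}(X_{1},\bt_{0})]=\J$ by (D3). Hence
$a_{n}=\Vert\nabla^{2}\Hn(\bt_{0})-\J\Vert\toP0$ by the law of large numbers. The
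mean value theorem and (D5) give b) with
$b_{n}=p^{3/2}n^{-1}\sum_{i}\zeta(X_{i})$.
\end{proof}

\section{The Rao-type statistic under a composite null hypothesis}

The RMDPDE $\rt$ is obtained by minimizing $\Hn$ over $\Theta_{0}$. By Lagrange's
rule, every local or global minimizer that lies in $\Omega$ solves the restricted
estimating equations
\begin{equation}
\bs{m}(\bt)=\bs{0}_{r},\qquad\Un(\bt)=\M(\bt)\bs{\lambda}\quad\text{for some }
\bs{\lambda}\in\mathbb{R}^{r}. \label{EE}
\end{equation}
We call $\rt$ a \emph{consistent solution} if $\rt\toP\bt_{0}$ and $\rt$ satisfies
(\ref{EE}) with probability tending to one. This includes the estimator of Basu et
al.~(2019), whose proof uses (\ref{EE}) together with the stronger property
$\sqrt{n}(\rt-\bt_{0})=O_{P}(1)$. Proposition \ref{P} shows that a consistent
solution always exists. A tilde on a matrix indicates evaluation at $\rt$.

\begin{definition}
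(Basu et al., 2019) The Rao-type statistic of order $\beta$ for (\ref{H0}) is
\[
\widetilde{R}_{\beta,n}=\Wn^{T}\left[\widetilde{\Q}^{T}\widetilde{\K}
\widetilde{\Q}\right]^{-1}\Wn,\qquad\Wn=\sqrt{n}\,\widetilde{\Q}^{T}\Un(\rt).
\]
\end{definition}

\begin{theorem}
\label{T}Let $\beta\geq0$, and assume $H_{0}$ and (D1)--(D6). For every consistent
solution $\rt$,
\[
\Wn=\Q^{T}\Zn+o_{P}(1)\qquad\text{and}\qquad
\widetilde{R}_{\beta,n}\toL\chi_{r}^{2}.
\]
\end{theorem}

In the proof, relations are understood to hold on events of probability tending
to one, and $o_{P}(x_{n})$ is a vector of norm at most $\varepsilon_{n}x_{n}$ with
$\varepsilon_{n}\toP0$. By continuity, $\widetilde{\M}$, $\widetilde{\Q}$ and
$\widetilde{\K}$ converge in probability to $\M$, $\Q$ and $\K$.\medskip

\begin{proof}
Put $\tn=\sqrt{n}(\rt-\bt_{0})$ and $\Dn=\sqrt{n}\,\Un(\rt)-\Zn$. Lemma \ref{L} b)
and the mean value inequality give $\Dn=-\J\tn+o_{P}(\Vert\tn\Vert)$. Thus
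$\Vert\Dn\Vert\geq\frac{c}{2}\Vert\tn\Vert$ and
$\tn=-\J^{-1}\Dn+o_{P}(\Vert\Dn\Vert)$. Since $\bs{m}$ vanishes at both $\rt$ and
$\bt_{0}$,
\[
\bs{0}_{r}=\M^{T}\tn+o_{P}(\Vert\tn\Vert)=-\M^{T}\J^{-1}\Dn+o_{P}(\Vert\Dn\Vert).
\]
Multiplication by the constant matrix $(\M^{T}\J^{-1}\M)^{-1}$ turns this into
\begin{equation}
\Q^{T}\Dn=o_{P}(\Vert\Dn\Vert). \label{key}
\end{equation}

As $\widetilde{\Q}^{T}\widetilde{\M}=\bs{I}_{r}$, the vector $\bs{\lambda}$ in
(\ref{EE}) is $n^{-1/2}\Wn$, so that $\Dn=\widetilde{\M}\Wn-\Zn$. Substitute this
in (\ref{key}). Because $\Q^{T}\widetilde{\M}\toP\bs{I}_{r}$ and $\Zn=O_{P}(1)$,
\begin{equation}
\Wn=\Q^{T}\Zn+o_{P}(1+\Vert\Wn\Vert). \label{self}
\end{equation}
Taking norms, $\Vert\Wn\Vert\leq\Vert\Q^{T}\Zn\Vert+\frac{1}{2}(1+\Vert\Wn\Vert)$.
Hence $\Wn=O_{P}(1)$, and the remainder in (\ref{self}) is $o_{P}(1)$. By Lemma
\ref{L} a), $\Wn\toL\mathcal{N}(\bs{0}_{r},\Q^{T}\K\Q)$, and Slutsky's theorem
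gives $\widetilde{R}_{\beta,n}\toL\chi_{r}^{2}$.
\end{proof}

So that nothing is borrowed from the asymptotic theory of the RMDPDE, we also
prove existence. The argument is the classical one of Cram\'{e}r (1946).

\begin{proposition}
\label{P}Under $H_{0}$ and (D1)--(D6) there is a consistent solution which, with
probability tending to one, is a local minimizer of $\Hn$ on $\Theta_{0}$.
\end{proposition}

\begin{proof}
Let $B_{n}$ be the closed ball of radius $\delta_{n}=n^{-1/4}$ about $\bt_{0}$,
with $n$ so large that $B_{n}\subset\Omega$. Let $\rt$ minimize $\Hn$ on the
compact set $B_{n}\cap\Theta_{0}$, which contains $\bt_{0}$. (A continuous random
function on a compact set has a measurable minimizer; see Jennrich, 1969, Lemma
2.) By Taylor's formula and Lemma \ref{L} b), every $\bt$ on the boundary of
$B_{n}$ satisfies
\[
\Hn(\bt)-\Hn(\bt_{0})\geq\delta_{n}^{2}\left\{\tfrac{1}{2}
(c-a_{n}-b_{n}\delta_{n})-\delta_{n}\Vert\Zn\Vert\right\}.
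\]
The term in braces tends to $c/2$ in probability. When it is positive, $\rt$ is
interior to $B_{n}$, so it is a local minimizer on $\Theta_{0}$ and solves
(\ref{EE}).
\end{proof}

\begin{remark}
\normalfont A quadratic bound of this kind is also how Chernoff (1954) and Andrews
(1999) obtain the rate of a minimizer. The proof of Theorem \ref{T} does not use
it, and never compares values of $\Hn$. It applies to every consistent solution of
(\ref{EE}), whether or not that solution is known to be a minimizer, and however
its consistency was established.
\end{remark}

\begin{remark}
\normalfont The choice $\beta=0$ gives the classical Rao test. The choice
$\bs{m}(\bt)=\bt-\bt_{0}$ gives $\Q=\bs{I}_{p}$ and the $\chi_{p}^{2}$ limit for a
simple null hypothesis. The proof is unchanged if $\J_{\beta}(\rt)$ and
$\K_{\beta}(\rt)$ are replaced by other symmetric consistent estimators of $\J$
and $\K$.
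\end{remark}

\section{Contiguous alternatives and contamination}

The expansion $\Wn=\Q^{T}\Zn+o_{P}(1)$ and Proposition \ref{P} used the law of the
sample only through Lemma \ref{L} b) and $\Zn=O_{P}(1)$. They therefore also yield
the limit law on which the power and level analysis of Basu et al.~(2019) rests,
stated there without proof for composite hypotheses. Fix
$\bs{d}\in\mathbb{R}^{p}$, $\epsilon\geq0$, and a point $y$ of the support at which
(D2) and the bound in (D5) hold with $\zeta(y)<\infty$. With $\Lambda_{y}$ the
point mass at $y$, let
\[
F_{n}=\left(1-\tfrac{\epsilon}{\sqrt{n}}\right)F_{\bt_{n}}
+\tfrac{\epsilon}{\sqrt{n}}\Lambda_{y},\qquad\bt_{n}=\bt_{0}+n^{-1/2}\bs{d}.
\]

\begin{theorem}
Assume (D1)--(D6) at $\bt_{0}\in\Theta_{0}$, and that the model is differentiable
in quadratic mean at $\bt_{0}$ with score $\bs{s}_{\bt_{0}}$. For i.i.d.\ samples
from $F_{n}$ a consistent solution exists. For every such solution,
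$\widetilde{R}_{\beta,n}$ converges in law to a non-central $\chi_{r}^{2}$ with
non-centrality parameter
\[
\bs{\nu}^{T}\Q\left[\Q^{T}\K\Q\right]^{-1}\Q^{T}\bs{\nu},\qquad
\bs{\nu}=\J\bs{d}+\epsilon\,\bs{u}_{\beta}(y,\bt_{0}).
\]
\end{theorem}

\begin{proof}
It suffices to show that Lemma \ref{L} b) still holds and that
$\Zn\toL\mathcal{N}(\bs{\nu},\K)$. Write $E_{0}$ for expectation under
$F_{\bt_{0}}$. Differentiability in quadratic mean has the following consequences
(van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7). The score has mean
zero, the product measures $F_{\bt_{n}}^{n}$ are contiguous to $F_{\bt_{0}}^{n}$,
and, by Le Cam's third lemma, the normal limit of $\Zn$ under $F_{\bt_{n}}^{n}$ is
shifted by
$E_{0}[\bs{u}_{\beta}(\cdot,\bt_{0})\bs{s}_{\bt_{0}}^{T}]\bs{d}=\J\bs{d}$.
Contiguity preserves $o_{P}(1)$ and $O_{P}(1)$, so the case $\epsilon=0$ follows.

For $\epsilon>0$, draw $Y_{1},\ldots,Y_{n}$ from $F_{\bt_{n}}$ and replace $Y_{i}$
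by $y$ when $I_{i}=1$. Here the $I_{i}$ are Bernoulli variables with mean
$\epsilon/\sqrt{n}$, independent of each other and of the $Y_{i}$. Then
$n^{-1/2}\sum_{i}I_{i}\toP\epsilon$. If $E_{0}|g|<\infty$ and $g(y)$ is finite,
\[
\frac{1}{\sqrt{n}}\sum_{i=1}^{n}I_{i}\{g(y)-g(Y_{i})\}\toP
\epsilon\{g(y)-E_{0}[g]\}.
\]
This is the law of large numbers when the $Y_{i}$ come from $F_{\bt_{0}}$, and it
passes to $F_{\bt_{n}}$ by contiguity. Applied to the entries of
$\bs{u}_{\beta}(\cdot,\bt_{0})$, it shows that the replacement adds
$\epsilon\,\bs{u}_{\beta}(y,\bt_{0})+o_{P}(1)$ to $\Zn$. Applied to $\zeta$ and to
the entries of $\nabla^{2}\rho_{\beta}(\cdot,\bt_{0})$, it shows that $b_{n}$ and
$a_{n}$ change by $o_{P}(1)$.
\end{proof}

\section{Example (The role of consistency)}

Conditions (D1)--(D6) are local. They do not force a \emph{global} minimizer to be
consistent, and without consistency the chi-square limit can fail. Any version of
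the theorem for global minimizers therefore needs some further condition.

Take $\beta=0$, identify $\mathbb{R}^{2}$ with $\mathbb{C}$, and let $f_{\bt}$ be
the bivariate normal density with mean $e^{\theta_{1}+i\theta_{2}}$ and identity
covariance. Let $m(\bt)=\theta_{2}^{2}-\pi^{2}-2\pi\theta_{1}$ and
$\bt_{0}=(0,\pi)^{T}$. Then
$\J_{0}(\bt)=\K_{0}(\bt)=e^{2\theta_{1}}\bs{I}_{2}$ and all six conditions hold.
The means allowed by $H_{0}$ form the curve
\[
\Gamma(v)=\exp\left(\frac{v^{2}-\pi^{2}}{2\pi}+iv\right),\qquad v\in\mathbb{R}.
\]
At a global minimizer, (\ref{EE}) gives
\[
\widetilde{R}_{0,n}=n\,\bs{U}_{0,n}^{T}(\widetilde{\bt}_{0})\widetilde{\J}^{-1}
\bs{U}_{0,n}(\widetilde{\bt}_{0})=n\min_{v}|\bar{X}_{n}-\Gamma(v)|^{2}.
\]
The curve tends to infinity at both ends. It passes through the true mean $-1$
exactly at $v=\pm\pi$, with perpendicular tangents $-(\pm1+i)$. Hence
$\widetilde{R}_{0,n}$ converges in law to the squared distance from a standard
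normal vector to a pair of perpendicular lines. This is the minimum of two
independent $\chi_{1}^{2}$ variables, which is not $\chi_{1}^{2}$.

The usual global conditions exclude this behavior. Suppose that $\Theta_{0}$ is
compact, that no other point of $\Theta_{0}$ gives the distribution $F_{\bt_{0}}$,
and that $\rho_{\beta}(x,\cdot)$ is continuous on $\Theta_{0}$ with an integrable
envelope. Then $\Hn$ converges uniformly in probability to a continuous function.
That function is minimized only at $\bt_{0}$, because the divergence between
distinct distributions is positive. Global minimizers are therefore consistent
(Newey and McFadden, 1994, Lemma 2.4 and Theorem 2.1), and Theorem \ref{T} applies
to them.

\section{Concluding Remarks}

The chi-square limit of the Rao-type statistic comes from two facts. Along the
null hypothesis, $\Q^{T}$ annihilates the change in the score up to a small
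relative error. At a restricted estimate, the score is no larger than a constant
times the test vector. Together they give (\ref{self}), which bounds its own
remainder. The form of the density power divergence enters the proof of Theorem
\ref{T} only through Lemma \ref{L}, so the same lines apply to any objective
function for which that lemma holds and $\J$ and $\K$ are consistently estimated.

\end{document}
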